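# Does guidance find the optimal policy? Traps and a sharp threshold for guided policy iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifier-free guidance is used in reinforcement learning as a policy improvement step. Its usual justification concerns a tilted policy that the guided sampler does not produce. We analyze the sampler itself: the guided probability flow ODE, with exact scores and exact advantages. With exponential advantage weights, each step improves the policy. Yet for every guidance strength $w>0$ and every step size $\eta>0$, repeating the step can converge to a suboptimal policy. The cause is geometric: two extreme actions drain probability from the rare actions between them, however good those actions are. We also locate the onset of this failure. For horizon $H$, boundedly many actions, a uniform initial policy and $(1+w)\eta\le 1/2$, convergence to the optimum is guaranteed when $w\eta H$ is below a constant, and can fail when it exceeds a larger constant.

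## 1 Introduction

Diffusion and flow models have become a standard way to represent policies, and guidance [8] offers a simple way to improve them. Let $p$ be the current action distribution at some state, $A$ its advantage function, and $f\ge0$ a nondecreasing weight function. One trains a model of $p$ and a model of $p^+\propto p\,f(A)$. One then samples using $1+w$ times the second score minus $w$ times the first.

Frans, Park, Abbeel and Levine [7] proposed this as a policy improvement operator. They proved that the *tilted policy*, proportional to
$$p(x)\,f(A(x))^{1+w},$$
is at least as good as $p$. For $f(z)=e^{\eta z}$, tilting is a natural policy gradient step of size $(1+w)\eta$. Repeating it converges to an optimal policy for every step size [1].

The guided sampler, however, does not output the tilted policy [3, 5]. Chidambaram, Gatmiry, Chen, Lee and Lu [5] showed that it uses geometric information absent from the weights, and favors the extremes of the support. The guarantees for tilting therefore leave the following question open:

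> *Does guidance itself improve a policy, and does repeating it lead to an optimal one?*

We study *guided policy iteration*. In each round the advantages are computed exactly, both scores are fitted exactly, and the output law of the guided ODE becomes the next policy.

**A motivating example.** Consider a bandit whose actions form three short intervals near $0$, $1/2$ and $1$, the middle one much shorter than the others. Their success probabilities are $\epsilon$, $1$ and slightly less than $\epsilon$. Start from the uniform policy and guide toward the label "success". Repeated tilting drives the success probability to $1$. For any $w>0$, the lengths can be chosen so that repeated guidance drives it to $\epsilon$ (Section 4). This example has two features that hold more generally:

- **Steady progress.** The value never decreases, so the learning curve gives no warning.
- **Loss of the interior.** The probability of the best actions tends to zero doubly exponentially fast.

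Our first result concerns a single round.

**Theorem 1 (One round).** *Let $w>0$.*

*(a) Suppose $1+\eta z\le f(z)\le e^{\eta z}$ for all $z$ and some $\eta>0$, or $f(z)=\mathbf 1[z\ge0]$. Then in every MDP, a round of guidance does not decrease the value of any state. Here $f$ and $\eta$ may depend on the state and the round.*

*(b) Suppose $f$ is bounded and takes two distinct positive values on $(-\infty,0)$. Then there is a three-action bandit and a policy whose value a round of guidance strictly decreases.*

Part (a) covers exponential and linear weights, and the hard gate used in the experiments of [7]. Part (b) covers logistic and clipped exponential weights, for which the tilted policy is always an improvement.

Our main results concern the limit of the iteration.

**Theorem 2 (Traps, informal; see Theorem 4).** *Let $w>0$, and take a bandit with any finite action set in $\mathbb R^d$ and fixed positive weights. Suppose two actions at maximal distance have weight ratio in $(\frac{w}{1+w},1)$. Then from a nonempty open set of initial policies, guided policy iteration converges to the heavier of these two, whatever the weights of the other actions.*

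With one-hot actions, every pair is at maximal distance. So for exponential weights and small $\eta$, every action that beats some other action is a possible limit.

These traps require the good actions to be rare. In an MDP, the iteration can make them rare by itself.

**Theorem 3 (The step size threshold).** *There are absolute constants $c,C>0$ with the following property. Consider MDPs with horizon $H$, returns in $[0,1]$ and $K$ actions in $\mathbb R^d$. Run guided policy iteration from the uniform policy, with $f(z)=e^{\eta z}$ and $(1+w)\eta\le1/2$. Let $V_k$ be the value after $k$ rounds, and put $\Lambda=H(d+\log K)$.*

*(a) If $w\eta\Lambda\le c$, then at every state and for every $k\ge1$,*
$$V^*(s)-V_k(s)\le \frac{2\Lambda}{(1+w)\eta k}.$$

*(b) If $w\eta H\ge C$, there is an MDP with actions $\{0,\frac12,1\}$ and initial state $s_1$ such that $V^*(s_1)-V_k(s_1)\ge1/2$ for all $k$.*

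*Part (b) also holds when $(1+w)\eta>1/2$, with $C$ depending on $(1+w)\eta$.*

Thus guidance imposes a step size restriction $\eta\lesssim 1/(wH)$ that exact tilting does not have.

### 1.1 Related work

**Comparison to Chidambaram et al. [5].** That work studies a single run of strong guidance on a two-component mixture. It writes the guidance term through the posterior weights of the components. It then splits the trajectory into three regimes, according to whether one component dominates, the other does, or neither does. We take this decomposition, and the insight that guidance favors extremes, from there. We apply it with a rare third component and show that trajectories reaching that component must stay in the balanced regime for a long time.

**Comparison to Frans et al. [7].** Their improvement theorem is about the tilted policy. Later analyses of guided policies also work with the tilt, or assume that the sampler approximates it [6, 15]. DiffusionNFT [19] iterates a related update, and justifies improvement at the strength where that update reduces to $p^+$. Theorem 1(b) shows that the theorem of [7] does not transfer to the sampler in general. Theorems 2 and 3 show the same for the global convergence of tilting [1, 17]. Our failure is permanent, unlike the exponentially slow convergence of softmax policy gradient [13].

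**Guarantees for a single guided run.** Jiao, Chen and Li [10] prove that guidance increases the expected reward of the reverse SDE when the weight is the reward itself. Other work treats Gaussian mixtures [14, 18], preservation of the support [2, 4], and mode dropping in experiments [12]. We know of no earlier result on whether iterating the actual sampler reaches an optimal policy.

**Tools we borrow.** The density formula in Lemma 1(b) is due to Jiang and Ma [9]. Its integrand also appears in the Feynman–Kac weights of Skreta et al. [16]. We include a short proof. Our contribution is to bound its correction term from both sides, in terms of how rare an action is, and to follow the effect across rounds. Section 5.1 builds on the potential argument of [1], and Section 5.2 uses a standard combination lock.

## 2 Preliminaries and proof overview

### 2.1 Technical preliminaries

Throughout, $\gamma=1+w$. We write $Z\sim\mathcal N(0,I_d)$, $\varphi$ for its density, and $\sigma$ for the logistic function.

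**Guidance.** Let $p$ be a compactly supported distribution on $\mathbb R^d$. Let $h\ge0$ be a bounded weight with $\bar h=\mathbb E_p h>0$, and put $p^+=hp/\bar h$. For $X\sim p$, the posterior of $X$ given $tX+Z=u$ is
$$q(dx)\propto\varphi(u-tx)\,p(dx).$$
Set $\hat h=\mathbb E_qh$ and $q^+=hq/\hat h$. Let $m$ and $m^+$ be the means of $q$ and $q^+$. The guided ODE is
$$u_t'=v(t,u_t),\qquad v=\gamma m^+-wm,\qquad u_0\sim\mathcal N(0,I_d). \tag{1}$$
For a noising process $aX+bZ$, the substitution $t=a/b$, $u=x/b$ turns the usual guided probability flow or flow matching ODE into (1).

The field $v$ is smooth and bounded, so its flow exists for all time. The *output law* $\rho$ is any weak limit point of the law of $u_t/t$ as $t\to\infty$. All our results hold for every choice of limit point. The construction commutes with translations, rotations and dilations of the actions, and is unchanged when $h$ is multiplied by a constant.

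**Policies.** Our MDPs have finitely many states arranged in $H$ layers, a compact action set, and bounded rewards. A bandit has one state. "Returns in $[0,1]$" means that rewards are nonnegative and sum to at most $1$ along every trajectory.

We write $V_k$, $Q_k$ and $A_k=Q_k-V_k$ for the value, action value and advantage of $\pi_k$. The next policy $\pi_{k+1}(\cdot\mid s)$ is the output law for $p=\pi_k(\cdot\mid s)$ and $h=f(A_k(s,\cdot))$.

We use the performance difference identity [11]. For any policy $\pi$,
$$V^\pi(s)-V_k(s)=\mathbb E^{\pi}_s\sum_i A_k(s_i,x_i), \tag{2}$$
where the sum runs along a trajectory of $\pi$ started at $s$.

### 2.2 Intuition for the loss of interior actions

The output law equals the unnormalized tilt $(h/\bar h)^\gamma p$, discounted by a penalty that accumulates along the trajectory. The penalty grows whenever $m^+\neq m$.

Suppose most of the mass lies on two actions with different weights, and a third action between them has mass $e^{-L}$. The third action is invisible to the posterior until $t\approx\sqrt L$. If either endpoint dominates the posterior much earlier, the particle commits to that endpoint. So a particle that reaches the middle must keep the endpoints balanced for a time of order $\sqrt L$. In that regime $m^+$ and $m$ differ, and the particle pays a penalty $\kappa L$.

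One round therefore changes $L$ to roughly $(1+\kappa)L$, minus a reward bonus that does not grow with $L$. For small steps, $\kappa$ is of order $\gamma w\eta^2$ and the bonus is of order $\gamma\eta$. The penalty wins once $L\gtrsim1/(w\eta)$. A horizon of $H$ lets the iteration itself push $L$ up to order $H$, which explains Theorem 3.

## 3 One round of guidance

This section proves Theorem 1(a). Part (b) is proved at the end of Section 4.

### 3.1 Reformulating the ODE

Let $\Phi=-\log\int e^{-|u-tx|^2/2}p(dx)$, and define $\Phi^+$ in the same way from $p^+$. Put
$$\Psi=\gamma\Phi^+-w\Phi=\Phi-\gamma\log(\hat h/\bar h),\qquad g=\gamma q^+-wq=\bigl(1+\gamma(h/\hat h-1)\bigr)q.$$
The signed measure $g$ has total mass $1$ and mean $v$. The *penalty* of a trajectory is
$$\mathcal E_t=\gamma w\int_0^t t'\,|m^+-m|^2\,dt'=\frac w\gamma\int_0^t t'\,|v-m|^2\,dt'.$$

**Lemma 1 (Evolution along a trajectory).** *Along every solution of (1):*

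*(a) $\frac{d}{dt}\Psi=t\int|x-v|^2\,g(dx)$.*

*(b) The density of $u_t$, evaluated on the trajectory, is $(2\pi)^{-d/2}e^{-\Psi-\mathcal E_t}$.*

*Proof.* Differentiating $\Phi$ and $\Phi^+$ gives
$$\frac d{dt}\Psi=\int\langle u-tx,\,v-x\rangle\,g(dx).$$
Write $u-tx=(u-tv)+t(v-x)$. The first part integrates to zero, which proves (a).

We have $\nabla m=t\operatorname{Cov}_q(x)$, and likewise for $m^+$. Also
$$\gamma|m^+|^2-w|m|^2=|v|^2-\gamma w|m^+-m|^2.$$
Hence
$$\operatorname{div}v=t\Bigl(\int|x|^2g(dx)-\gamma|m^+|^2+w|m|^2\Bigr)=\frac d{dt}(\Psi+\mathcal E_t).$$
Along a trajectory, the log density has derivative $-\operatorname{div}v$. At $t=0$ we have $\Psi=|u|^2/2$. This proves (b). ∎

**Lemma 2 (Domination).** *Let $\mu=(h/\bar h)^\gamma p$. For every Borel set $S$,*
$$\mathbb E\bigl[e^{\mathcal E_t}\mathbf 1[u_t\in S]\bigr]\le\int\mathbb P(tx+Z\in S)\,\mu(dx).$$
*Consequently $\rho\le\mu$.*

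*Proof.* By Jensen's inequality, $(\hat h/\bar h)^\gamma\le\mathbb E_q(h/\bar h)^\gamma$. Therefore
$$(2\pi)^{-d/2}e^{-\Psi}\le\int\varphi(u-tx)\,\mu(dx),$$
and Lemma 1(b) gives the first claim.

Since $\mathcal E_t\ge0$, every bounded continuous $F\ge0$ satisfies $\mathbb EF(u_t/t)\le\int\mathbb EF(x+Z/t)\,\mu(dx)$. Now let $t\to\infty$. ∎

### 3.2 Improvement

*Proof of Theorem 1(a).* Fix a state and recall that $\mathbb E_pA=0$. For the hard gate, Lemma 2 shows that $\rho$ is concentrated on $\{A\ge0\}$.

In the other case, $\bar h\ge1$. Lemma 2 gives
$$0\le\mathrm{KL}(\rho\|p)\le\gamma\,(\eta\,\mathbb E_\rho A-\log\bar h).$$

In both cases $\mathbb E_\rho A\ge0$ at every state, and (2) gives the claim. ∎

For exponential weights, this proof and Lemma 2 also give
$$0\le\log\bar h_k(s)\le\eta\bigl(V_{k+1}(s)-V_k(s)\bigr),\qquad \pi_{k+1}(\cdot\mid s)\le e^{\gamma\eta A_k(s,\cdot)}\,\pi_k(\cdot\mid s), \tag{3}$$
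where $\bar h_k(s)=\mathbb E_{\pi_k(\cdot\mid s)}e^{\eta A_k}$.

## 4 Traps between extreme actions

Consider a bandit whose weight $h$ is the same in every round, up to a constant factor. This includes exponential weights and guidance toward a success label.

**Theorem 4 (Convergence to an extreme action).** *Let $w>0$. Let $x^{(0)},x^{(1)}$ be distinct points outside a compact set $B\subset\mathbb R^d$, whose distance equals the diameter of $B\cup\{x^{(0)},x^{(1)}\}$. Fix a weight $h$ on $B$, bounded above and below by positive constants. Fix $h_0,h_1>0$ with $w/\gamma<h_1/h_0<1$.*

*There are $r,\delta,\kappa>0$ with the following property. For $i=0,1$, let $\Omega_i$ be a compact set within distance $r$ of $x^{(i)}$, and put $h=h_i$ on it. Let $\pi_0$ be a policy on $\Omega_0\cup B\cup\Omega_1$ with $\pi_0(\Omega_0),\pi_0(\Omega_1)\ge1/3$ and $\pi_0(B)\le\delta$. Then*
$$\pi_k(\Omega_0)\to1\qquad\text{and}\qquad\pi_k(B)\le\exp\bigl(-(1+\kappa/2)^k\bigr).$$

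Taking each $\Omega_i$ to be a point gives Theorem 2. For the motivating example, take the intervals $[0,r]$, $[\frac12,\frac12+\delta r]$ and $[1-r,1]$, with success probabilities $\epsilon$, $1$ and $\epsilon(1-\frac1{2\gamma})$. Here $r$ and $\delta$ come from the theorem applied to $B=[\frac12,\frac34]$, and may be taken below $1/4$.

We work in the following normalization.

**Assumption 1.** The actions lie in $\Omega_0\cup B\cup\Omega_1$, where $\Omega_0$ and $\Omega_1$ are within distance $r$ of $0$ and $e_1$ respectively, and
$$B\subset\{x:|x|\le1,\ \beta\le x_1\le1-\beta\},\qquad 0<\beta\le\tfrac12.$$
The weight equals $h_i$ on $\Omega_i$, and
$$\theta:=\log(h_0/h_1)>0,\qquad \gamma\log\frac{\sup h}{\inf h}\le D\le\Gamma.$$

In this section, constants depend only on $d$, $\beta$ and $\Gamma$. We set
$$\varepsilon=\beta^2/144,\qquad\alpha=\beta/8,\qquad c_0=\alpha^2/20.$$
We assume $r\le r_0$, for a small constant $r_0\le\min\{1/10,\beta/4\}$ chosen in Lemma 4.

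The trap is the set of policies
$$\mathcal T(L)=\bigl\{p:\ p(B)\le e^{-L},\quad p(\Omega_0)\ge\tfrac13,\quad p(\Omega_1)\ge e^{-c_0L}\bigr\}.$$
Throughout, $p\in\mathcal T(L)$ and
$$L\ge C_1/(\gamma\theta) \tag{4}$$
for a large constant $C_1$. Since $\gamma\theta\le D\le\Gamma$, increasing $C_1$ makes $L$ exceed any given constant. For any constant $c>0$, it also makes $e^{-cL}\le1/(cL)$ smaller than any given constant multiple of $\gamma\theta$.

### 4.1 Analyzing the guided ODE

We first record two bounds. Since $\gamma(e^{\Gamma/\gamma}-1)\le e^\Gamma-1$,
$$|g|\le e^\Gamma q,\qquad\text{and hence}\qquad|v|\le2e^\Gamma. \tag{5}$$
Also $\mu\le e^Dp$. Suppose a set $F$ of actions has $q(F)\ge\chi$ at time $t$ for all $u\in S$. Then Lemma 2 gives
$$\mathbb P(u_t\in S)\le\frac{e^\Gamma}{\chi}\int_F\mathbb P(tx+Z\in S)\,p(dx). \tag{6}$$

Write $q_t$ for the posterior along the trajectory. Up to a term independent of $x$, the log likelihood of $x$ and its time derivative are
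$$t\langle u_t,x\rangle-\tfrac12t^2|x|^2\qquad\text{and}\qquad\langle u_t+tv,x\rangle-t|x|^2. \tag{7}$$
Define the first time at which $B$ becomes visible:
$$\tau=\inf\{t:\ q_t(B)\ge e^{-\varepsilon(L+t^2)}\}.$$

**Lemma 3 (The interior becomes visible late).** *There is an event $N$ with $\mathbb P(N)\le e^{-(1+\varepsilon)L}$ such that, off $N$, we have $|u_0|^2\le4L$. Moreover, off $N$, if $\tau<\infty$ then $n=\lfloor\tau\rfloor$ satisfies*
$$n^2\ge L/2\qquad\text{and}\qquad\beta/2\le\langle u_n,e_1\rangle/n\le1-\beta/2.$$

*Proof.* Let $N$ be the event that $|u_0|^2>4L$, or that some integer $j\ge0$ satisfies both
$$q_j(B)\ge e^{-2\varepsilon(L+j^2)}\qquad\text{and}\qquad\operatorname{dist}(u_j,jB)^2>12\varepsilon(L+j^2).$$
We have $\mathbb P(|Z|^2>z)\le3^{d/2}e^{-z/3}$. Applying (6) with $F=B$, and then (4), gives
$$\mathbb P(N)\le Ce^{-4L/3}+Ce^{-L}\sum_{j\ge0}e^{-2\varepsilon(L+j^2)}\le e^{-(1+\varepsilon)L}.$$

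Now work off $N$, with $\tau<\infty$. By (5) and (7), $|\frac d{dt}\log q_t(B)|\le C(\sqrt L+t)$. Hence, as $L$ is large,
$$\log q_n(B)\ge-\varepsilon\bigl(L+(n+1)^2\bigr)-C(\sqrt L+n+1)\ge-2\varepsilon(L+n^2).$$
By the definition of $N$, it follows that $\operatorname{dist}(u_n,nB)^2\le12\varepsilon(L+n^2)$. Therefore
$$q_n(B)\le\frac{q_n(B)}{q_n(\Omega_0)}\le3e^{-L}e^{(|u_n|+rn)^2/2}\le3\exp\bigl(-L+(1+r)^2n^2+12\varepsilon(L+n^2)\bigr).$$

Comparing the two bounds on $q_n(B)$ gives
$$L\le\log3+1.21\,n^2+14\varepsilon(L+n^2).$$
Since $14\varepsilon<1/40$, we get $n^2\ge L/2$. Then $\operatorname{dist}(u_n,nB)^2\le36\varepsilon n^2=(\beta n/2)^2$, which gives the last claim. ∎

Next we show that such a particle must have spent a long time in the balanced regime.

**Lemma 4 (The cost of staying balanced).** *There is a constant $c_1>0$ such that $\kappa:=c_1\gamma w\theta^2\le\varepsilon/2$ and, off $N$, $\tau<\infty$ implies $\mathcal E_\tau\ge\kappa L$.*

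*Proof.* Consider $t\in[\alpha n,n]$. On this interval $q_t(B)\le e^{-\varepsilon L}$. By Lemma 3 and (5), we also have $|u_t|\le Ct$. Define
$$y=\frac{\langle u_t,e_1\rangle}t,\qquad\ell=\log\frac{q_t(\Omega_1)}{q_t(\Omega_0)},\qquad\lambda=\log\frac{p(\Omega_0)}{p(\Omega_1)}.$$
Then $|\lambda|\le c_0L\le t^2/10$.

In (7), replacing a point of $\Omega_0$ by $0$, or a point of $\Omega_1$ by $e_1$, changes the two expressions by $O(rt^2)$ and $O(rt)$. Thus
$$\frac{\ell}{t^2}=y-\frac12-\frac\lambda{t^2}+O(r),\qquad\frac{\ell'}t=y+v_1-1+O(r).$$
Choose $r_0$ so that both errors are at most $1/10$ and $e^\Gamma r_0\le\alpha/3$. Choose a constant $M>0$ with $3e^{\Gamma-M}\le\alpha/3$. By (4), we may assume $3e^{\Gamma-\varepsilon L}\le\alpha/3$.

*If $\ell\ge M$*, then (5) gives
$$|v-e_1|\le e^\Gamma\bigl(r+3(1-q_t(\Omega_1))\bigr)\le\alpha.$$
Also $y\ge3/10$, so $\ell'/t\ge1/5-\alpha>0$. This regime therefore persists until time $n$.

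*If $\ell\le-M$*, then in the same way $|v|\le\alpha$, $y\le7/10$ and $\ell'<0$. This regime also persists until time $n$.

Suppose the first regime holds at some time in $[\alpha n,2\alpha n]$. Then
$$\langle u_n,e_1\rangle\ge(1-\alpha)(1-2\alpha)n\ge(1-3\alpha)n.$$
If the second holds at such a time, then $\langle u_n,e_1\rangle\le3\alpha n$. Both contradict Lemma 3, because $3\alpha<\beta/2$. So $|\ell|<M$ throughout $[\alpha n,2\alpha n]$.

It remains to bound the guidance term on this interval. Normalize $\inf h=1$. Then
$$v-m=\operatorname{Cov}_q\bigl(\gamma(h-1),x\bigr)\big/\hat h,\qquad0\le\gamma(h-1)\le e^\Gamma,\qquad 1\le h\le e^\Gamma.$$
So conditioning $q$ on $\Omega_0\cup\Omega_1$ changes this expression by at most $Cq_t(B)$.

After conditioning, the expression equals $\gamma(\sigma(\ell-\theta)-\sigma(\ell))$ times the difference of the posterior means of $\Omega_1$ and $\Omega_0$. That difference has norm at least $1/2$. By (4),
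$$|v-m|\ge\tfrac12\sigma'(M+\Gamma)\,\gamma\theta-Ce^{-\varepsilon L}\ge c\,\gamma\theta.$$
Integrating over $[\alpha n,2\alpha n]$ gives
$$\mathcal E_\tau\ge\frac w\gamma\,(c\gamma\theta)^2\cdot\frac32\alpha^2n^2\ge c_1\gamma w\theta^2L.$$
Since $\gamma w\theta^2\le\Gamma^2$, we can decrease $c_1$ to ensure $\kappa\le\varepsilon/2$. ∎

**Lemma 5 (Loss of interior mass).** $\rho(B)\le\exp\bigl(-(1+\kappa)L+2D\bigr)$.

*Proof.* Let $U=\{x:\beta/2<x_1<1-\beta/2\}$. This open set contains $B$ and has positive distance from $\Omega_0\cup\Omega_1$.

If $\tau>t$, then $q_t(\Omega_0\cup\Omega_1)\ge1/2$. So (6) shows that $\mathbb P(u_t/t\in U,\ \tau>t)\to0$. By Lemmas 2 and 4,
$$\mathbb P(u_t/t\in U,\ \tau\le t,\ N^c)\le e^{-\kappa L}\int\mathbb P(x+Z/t\in U)\,\mu(dx)\longrightarrow e^{-\kappa L}\mu(B).$$
The portmanteau theorem now yields
$$\rho(B)\le e^{-(1+\varepsilon)L}+e^{D-(1+\kappa)L}\le e^{D-(1+\kappa)L}\bigl(1+e^{-\varepsilon L/2}\bigr).$$
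Finally, $e^{-\varepsilon L/2}\le\gamma\theta\le D$ by (4). ∎

### 4.2 Analyzing the iteration

The trap needs both endpoints, but $\Omega_1$ also loses mass. We show that it does so slowly enough. The lower bound comes from domination: mass that $\Omega_0$ and $B$ cannot receive must go to $\Omega_1$.

Assume now that $h_1/h_0>w/\gamma$. We can then define $\omega>0$ by
$$e^{-\omega}=1-\gamma(1-e^{-\theta}).$$

**Lemma 6 (The trap is invariant).** *There is a constant $C_2$ such that, if $p\in\mathcal T(L)$ and $L\ge C_2(D+\omega)/(\gamma w\theta^2)$, then*
$$\rho\in\mathcal T\bigl((1+\kappa/2)L\bigr)\qquad\text{and}\qquad\rho(\Omega_1)\le\frac{p(\Omega_1)}{1+\gamma\theta/4}.$$

*Proof.* Since $D\ge\gamma\theta$ and $w<\gamma$, we have $L\ge C_2/(\gamma\theta)$. For large $C_2$, this gives (4). It also ensures
$$4D\le\kappa L\qquad\text{and}\qquad4\omega\le c_0\kappa L\le L.$$
Lemma 5 then gives $\rho(B)\le e^{-(1+\kappa/2)L}$.

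Write $p_i=p(\Omega_i)$. On $B$ we have $h/h_i\ge1-\Gamma/\gamma$ for $i=0,1$. Bernoulli's inequality $z^\gamma\ge1+\gamma(z-1)$ therefore gives
$$(\bar h/h_1)^\gamma\ge1+\gamma\theta/3-\Gamma e^{-L}\ge1+\gamma\theta/4.$$
The upper bound on $\rho(\Omega_1)$ follows from $\rho\le\mu$. Consequently, by (4),
$$\rho(\Omega_0)\ge1-\frac{2/3}{1+\gamma\theta/4}-e^{-L}\ge\frac13.$$

For the lower bound on $\rho(\Omega_1)$, note that $e^{-\omega}p_1\ge e^{-L/2}$ and $1-e^{-\omega}\ge e^{-\Gamma}\gamma\theta$. By (4),
$$(\Gamma+1)e^{-L}\le(1-e^{-\omega})\,e^{-\omega}p_1. \tag{8}$$
In particular, $\chi:=e^{-\omega}p_1-\Gamma e^{-L}$ lies in $(0,p_1]$. Bernoulli's inequality gives
$$(\bar h/h_0)^\gamma\ge1-(1-e^{-\omega})p_1-\Gamma e^{-L}\ge p_0+\chi.$$
Hence $\rho(\Omega_0)\le p_0/(p_0+\chi)\le1-\chi$. Using (8), we conclude that
$$\rho(\Omega_1)\ge\chi-e^{-L}\ge e^{-2\omega}p_1\ge e^{-c_0(1+\kappa/2)L}.\qquad∎$$

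*Proof of Theorem 4.* Move $x^{(0)},x^{(1)}$ to $0,e_1$ by a similarity. Each $x\in B$ has $|x|\le1$ and $|x-e_1|\le1$, and is neither endpoint, so $0<x_1<1$. By compactness, Assumption 1 holds for some $\beta$ and $\Gamma$.

Choose $L\ge1$ large enough for Lemma 6, with $e^{-c_0L}\le1/3$. Set $\delta=e^{-L}$ and $r=r_0$. Then $\pi_0\in\mathcal T(L)$. By induction, $\pi_k\in\mathcal T((1+\kappa/2)^kL)$ and $\pi_k(\Omega_1)\le(1+\gamma\theta/4)^{-k}$. ∎

*Proof of Theorem 1(b).* Choose $z_1<z_0<0$ with $0<f(z_1)<f(z_0)$. Give the actions $0,\frac12,1$ the probabilities $\frac{1-\delta}2,\delta,\frac{1-\delta}2$ and the rewards
$$z_0,\qquad\frac{(1-\delta)\,|z_0+z_1|}{2\delta},\qquad z_1.$$
The value is $0$, so advantages equal rewards.

Assumption 1 holds with $D=\Gamma=\gamma\log(\sup f/f(z_1))$, independently of $\delta$. For small $\delta$, Lemma 5 with $L=\log(1/\delta)$ gives $\rho(\{\frac12\})=O(\delta^{1+\kappa})$. The new value is at most $z_0+O(\delta^\kappa)$, which is negative for small $\delta$. ∎

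## 5 Impact of the step size

We now prove Theorem 3. Write $\zeta=\gamma\eta$.

### 5.1 Convergence below the threshold

For small steps, $g$ is a positive measure. Then $\Psi$ increases along trajectories, and its total increase bounds the penalty.

**Lemma 7 (Upper bound on the penalty).** *Let $p$ have finite support, and let $h=e^{\eta Q}$ with $0\le Q\le1$ and $\zeta\le1/2$. Let $\nu(R)$ be the supremum of $\operatorname{Var}_q(Q)$ over distributions $q\le e^Rp$. If $p(x_*)=e^{-L}>0$, then*
$$\log\rho(x_*)\ge\log\mu(x_*)-6\gamma w\eta^2\,\mathbb E[R\,\nu(R)],\qquad R=L+1+|Z|^2/2.$$

*Proof.* Since $h/\hat h\ge1-\eta$, we have $g\ge q/2$. Lemma 1(a) then gives $\Psi'\ge\frac t2\operatorname{tr}\operatorname{Cov}_q(x)$. By Cauchy–Schwarz and $e^{2\eta}\le3$,
$$|m^+-m|^2\le\operatorname{Var}_q(h/\hat h)\operatorname{tr}\operatorname{Cov}_q(x)\le3\eta^2\operatorname{Var}_q(Q)\operatorname{tr}\operatorname{Cov}_q(x).$$
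Therefore
$$\mathcal E_t'\le6\gamma w\eta^2\operatorname{Var}_q(Q)\,\Psi'.$$

Fix $T$ and $\xi$, and consider the trajectory with $u_T=Tx_*+\xi$. Put $R=L+1+|\xi|^2/2$. At time $T$ we have $\Phi\le R-1$, and at all times $|\Psi-\Phi|\le\zeta\le1/2$.

Since $\Psi$ starts nonnegative and increases, $0\le\Psi\le R-\frac12$ on $[0,T]$. Hence $q\le e^\Phi p\le e^Rp$ on $[0,T]$, and
$$\mathcal E_T\le6\gamma w\eta^2R\,\nu(R).$$

For fixed $\xi$, the value of $(2\pi)^{-d/2}e^{-\Psi}$ at $(T,Tx_*+\xi)$ tends to $\mu(x_*)\varphi(\xi)$ as $T\to\infty$. Take a closed ball around $x_*$ containing no other action, and integrate Lemma 1(b) over the event that $u_T/T$ lies in it. The portmanteau theorem and Fatou's lemma give
$$\rho(x_*)\ge\mu(x_*)\,\mathbb E\exp\bigl(-6\gamma w\eta^2R\,\nu(R)\bigr).$$
Jensen's inequality finishes the proof. ∎

Bounding $\nu$ by $1$ would leave an error that does not vanish with $k$. To get exact convergence, we show that $\nu$ is summable over the rounds.

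*Proof of Theorem 3(a).* Fix a deterministic optimal policy $x_*(s)$, and let $\mathbb E^*_s$ denote expectation along its trajectory from $s$. Define the nonnegative quantities
$$L_k(s)=-\log\pi_k(x_*(s)\mid s),\qquad\mathcal L_k(s)=\mathbb E_s^*\sum_iL_k(s_i),\qquad\mathcal R_k(s)=\zeta\sum_{j<k}\bigl(V^*(s)-V_j(s)\bigr).$$
We prove by induction that
$$\mathcal L_k(s)+\mathcal R_k(s)\le2\Lambda\quad\text{for all }s. \tag{9}$$
The values increase by Theorem 1(a), so (9) implies $V^*-V_k\le2\Lambda/(\zeta k)$, as required.

The case $k=0$ is clear. Assume (9) for all rounds $j<k$. Let $e_j(s)$ be the error term of Lemma 7 in round $j$ at state $s$. Then
$$L_{j+1}(s)\le L_j(s)-\zeta A_j(s,x_*(s))+\gamma\log\bar h_j(s)+e_j(s).$$
By (3), $\sum_j\gamma\log\bar h_j(s)\le\zeta\le1$. Sum over $j<k$ and along the optimal trajectory, and apply (2). This gives
$$\mathcal L_k(s)+\mathcal R_k(s)\le\Lambda+\sum_{j<k}\mathbb E^*_s\sum_ie_j(s_i). \tag{10}$$

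To bound $e_j(s)$ for $j\ge1$, let $G(x)=V^*(s)-Q^*(s,x)\ge0$. In every round $l$,
$$A_l(s,x)\le-G(x)+V^*(s)-V_l(s).$$
So (3) and the induction hypothesis give $\pi_j(x\mid s)\le K^{-1}e^{2\Lambda-j\zeta G(x)}$.

Any $q\le e^R\pi_j(\cdot\mid s)$ therefore satisfies $\mathbb E_qe^{j\zeta G}\le e^{R+2\Lambda}$. Since $\log^2$ is concave on $[e,\infty)$,
$$\mathbb E_q(1+j\zeta G)^2\le(1+R+2\Lambda)^2.$$
The induction hypothesis also gives $0\le Q^*-Q_j\le2\Lambda/(j\zeta)$. Hence
$$\operatorname{Var}_q(Q_j)\le\mathbb E_q\bigl(V^*(s)-Q_j\bigr)^2\le\frac{2(1+R+2\Lambda)^2+8\Lambda^2}{(j\zeta)^2}.$$

In Lemma 7 we have $R=L_j(s)+1+|Z|^2/2$, where $L_j(s)\le2\Lambda$. Put $W=1+|Z|^2/d$. Using $d\le\Lambda$ and $\nu\le1$, we obtain
$$R\le(L_j(s)+d)\,W,\qquad\nu(R)\le CW^2\min\Bigl\{1,\frac{\Lambda^2}{(j\zeta)^2}\Bigr\}.$$
This also holds for $j=0$, with the minimum read as $1$. Here $C$ is absolute, and $\mathbb EW^3$ is bounded by an absolute constant.

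Since $\mathbb E^*_s\sum_i(L_j(s_i)+d)\le3\Lambda$, the last term of (10) is at most
$$C'\gamma w\eta^2\Lambda\sum_{j\ge0}\min\Bigl\{1,\frac{\Lambda^2}{(j\zeta)^2}\Bigr\}\le C'\gamma w\eta^2\Lambda\cdot\frac{3\Lambda}\zeta=3C'w\eta\Lambda^2.$$
This is at most $\Lambda$ when $w\eta\Lambda\le1/(3C')$, which proves (9). ∎

### 5.2 Failure above the threshold

We hide the value of the middle action behind a combination lock. By the time the lock is learned, the policy at the initial state is in the trap.

*Proof of Theorem 3(b).* Use the constants of Section 4 for $d=1$, $\beta=1/2$ and $\Gamma=\max\{1,\zeta\}$. They are absolute when $\zeta\le1/2$. Put
$$\iota=c_0/8,\qquad\Delta=\iota/(8\Gamma),\qquad\Delta'=\iota\Delta/4.$$
The hypothesis gives $H\ge C/\Gamma$, so we may assume that $H$ exceeds any given constant.

The MDP is defined as follows.

- At $s_1$, action $0$ pays $\frac14$ and action $1$ pays $\frac14-\Delta'$. Both end the episode.
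- At $s_1$, action $\frac12$ pays $\frac14-\Delta$ and leads to $s_2$.
- At $s_2,\dots,s_{H-1}$, action $0$ advances to the next state with no reward. At $s_H$ it pays $\frac34$. The other actions at these states end the episode with no reward.

Ending the episode means moving through states with zero reward. The optimal value is $V^*(s_1)=1-\Delta$.

*The lock opens slowly.* We have $V_k(s_2)=\frac34\prod_{i\ge2}\pi_k(0\mid s_i)$. The advantages of action $0$ along the lock telescope to $\frac34-V_k(s_2)\le1$. By (3),
$$V_k(s_2)\le3^{1-H}e^{k\zeta}.$$
Let $n=\lceil H/(2\zeta)\rceil$. For $k<n$, it follows that $V_k(s_2)\le3^{1-H}e^{H/2}\le\Delta/2$.

*The policy enters the trap.* Let $b=\zeta\Delta\le\iota/8$. Write $(p_0,p_B,p_1)$ for the probabilities of the actions $0,\frac12,1$ under $\pi_k(\cdot\mid s_1)$. We claim that for $k\le n$,
$$p_0\ge\tfrac13,\qquad p_B\le\tfrac13e^{-kb/4},\qquad p_1\ge\tfrac13e^{-k\iota b}. \tag{11}$$
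This holds for $k=0$. Suppose it holds for some $k<n$, so that in particular $p_B\le p_1$.

The function $Y=\zeta(\frac14-Q_k(s_1,\cdot))$ has values
$$Y_0=0,\qquad Y_B\in[b/2,b],\qquad Y_1=\iota b/4.$$
Let $\bar Y=\mathbb E_pY$. By (3), $\rho_i\le p_ie^{\bar Y-Y_i}$ for each action $i$. These three upper bounds sum to at most $1+\mathbb E_pY^2$, because $e^z\le1+z+z^2$ for $|z|\le1$. Since $\rho$ has mass $1$,
$$p_ie^{\bar Y-Y_i}-\mathbb E_pY^2\le\rho_i\le p_ie^{\bar Y-Y_i}.$$

We have both $\mathbb E_pY^2\le b\bar Y$ and $\mathbb E_pY^2\le2b^2p_1$. Therefore
$$\begin{aligned}
\rho_0&\ge p_0+\bar Y(p_0-b)\ge\tfrac13,\\
\rho_B&\le p_B\exp\bigl(Y_1-\tfrac23Y_B\bigr)\le p_Be^{-b/4},\\
\rho_1&\ge p_1(1-\iota b/4-2b^2)\ge p_1(1-\iota b/2)\ge p_1e^{-\iota b}.
\end{aligned}$$
This proves (11).

Set $L=nb/4\ge H\Delta/8$. In round $n$ we have $p_B\le e^{-L}$ and $p_1\ge\frac13e^{-c_0L/2}\ge e^{-c_0L}$. So $\pi_n(\cdot\mid s_1)\in\mathcal T(L)$.

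*It never leaves.* In every round, Assumption 1 holds at $s_1$ with $r=0$, $\theta=\eta\Delta'$ and $D=\zeta$. The weight of the middle action changes between rounds, which Lemma 6 permits.

Since $1-e^{-\omega}\le\gamma\theta\le1/2$, we have $\omega\le2\gamma\theta\le D$. So Lemma 6 applies whenever
$$L\ge\frac{2C_2}{w\eta\Delta'^2}.$$
This holds once $w\eta H\ge16C_2/(\Delta\Delta'^2)$.

Applying the lemma repeatedly gives $\pi_k(0\mid s_1)\to1$, and hence $V_k(s_1)\to\frac14$. The values increase, so $V_k(s_1)\le\frac14$ for every $k$. The gap is at least $\frac34-\Delta\ge\frac12$. ∎

## 6 Conclusion

With exponential or linear weights, the guided ODE is a policy improvement operator. Its iterates can still converge to a suboptimal policy, even with exact scores and exact advantages. Rare actions between two extremes pay a penalty proportional to their negative log probability, and the penalty compounds across rounds. For exponential weights and small steps from a uniform start, the effect is harmless when $w\eta H(d+\log K)$ is small. It can prevent convergence to the optimum when $w\eta H$ is large.

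Several questions remain. Our threshold is sharp in $w$, $\eta$ and $H$, but we have not shown that its dependence on $d$ and $K$ is necessary, and the constants are not optimized. The traps need positive weights, so they do not settle the long-run behavior of the hard gate. Finally, we have treated only the continuous-time deterministic sampler with exact refitting. Stochastic samplers, and training loops that retain data from earlier rounds, need a separate analysis.
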